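# Covering Needs the Log Never Showed: A Square-Root Law for Portfolios Chosen from Thinned Histories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A portfolio of recommendations should contain something of interest to as many users as possible, but a log shows only a small part of what each user wants. We study maximum coverage when each interest of each of $m$ users is logged independently with a known probability $p$. The greedy hitting set method may then reach only a $3p$ fraction of the users reached by the best $k$ items, however large the log. We show that the best possible guarantee, in expectation, is

$$(2+o(1))\sqrt{p\ln m}.$$

This holds for $n$ items when $p\ln m\to0$, $k\ge p^{-3}$, $n\ge k/p$, $m$ is superpolynomial in $k\ln n$, and the optimum covers at least half of the users. For sufficiently large polynomial $m$, our bounds agree up to a factor $\sqrt2+o(1)$. The algorithm runs in polynomial time, and the impossibility result holds for algorithms of any running time. For general monotone submodular objectives that can be tried only on thinned sets, the corresponding answer for polynomially many trials and large $k$ is $(2+o(1))\sqrt p$.

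**Keywords:** hitting set, maximum coverage, random deletion, unseen species

## 1. INTRODUCTION

Jagabathula, Mishra and Gollapudi [9] derive product recommendations from search logs. One of their methods explains a purchase by a small hitting set of the buyers' histories, computed greedily. They also pose, as future work, the problem of choosing a portfolio of products on which a user is most likely to click at least once. Both are coverage problems, and both meet a difficulty those authors point out: users do not search for everything that interests them.

That paper models missing data in its query graph by random deletion. We apply the same model to the histories themselves and ask how well one can cover what users really want.

As a running example, consider Table 1. Each interest is logged with probability $p=0.01$, and we may choose 1,000 products. A hobby product appears in the log three times as often as a niche product. Even after 99 products from one hobby are chosen, the last adds about 111 users who seem to be new. Run on the expected counts, the greedy method therefore takes all the hobby products and reaches 300,000 users. The niche products would have reached ten million.

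| Kind of group | Groups | Users per group | Products wanted by each member | Logged users per product |
|---|---|---|---|---|
| Niche | 1,000 | 10,000 | 1 | 100 |
| Hobby | 10 | 30,000 | 100 | 300 |

Table 1: A hypothetical population. Different groups want different products.

The natural repair is to estimate true coverage and optimize the estimate. However, a log of $m$ users can leave the coverage of a given portfolio uncertain by a factor of order $1/(p\ln m)$. An argument based on accurate estimates can therefore promise only a fraction of order $p\ln m$ of the optimum. We show that a portfolio can be chosen much better than it can be evaluated.

**Contributions:** We determine the optimal guarantee, including its leading constant, in the regime stated in the abstract. More generally, an algorithm allowed $\beta k$ items can obtain a $(2+o(1))\sqrt{\beta p\ln m}$ fraction of the coverage of the best $k$ items, and no more, as long as this fraction tends to zero.

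The algorithm has two parts. The first is a local search that builds a shortlist much longer than the portfolio. Its potential function is built from a squared Laguerre polynomial, and this yields the factor $\ln m$. The second is a lottery over the shortlist, and this yields the square root. The impossibility result uses a Jacobi theta function to construct a small set of users with many interests, whose presence hides the best portfolio.

The lottery is useful by itself. Applied to the ordinary greedy order, it achieves $(2-o(1))\sqrt p$ as $p\to0$ for every monotone submodular objective. For large $k$ this is optimal in that generality.

## 2. RELATED WORK

Our problem lies between optimization from data and estimation of the unseen. We know of no earlier bounds for it beyond those obtained by optimizing an estimate.

**Coverage from Data:** With complete histories, the greedy method achieves $1-1/e$ [13]. Thinning reduces coverage by at most a factor $p$, so on a large thinned log greedy achieves about $(1-1/e)p$. Streaming algorithms also subsample, but they control the sampling and can retain whole histories [11]. Balkanski, Rubinstein and Singer [1] show that coverage functions can be learned from samples of their values and yet cannot be optimized from them. Chen et al. [4] obtain constant factors from richer samples under distributional assumptions. Our model shows the opposite separation to [1], since optimizing is easier than evaluating.

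**Estimating the Unseen:** Evaluating one fixed portfolio is a form of the unseen species problem [8], where extrapolation is possible up to a logarithmic factor and no further [15, 18]. It is also a case of lossy population recovery [12], whose sample complexity was determined by complex analysis [5, 16]. Combined with greedy, these estimators give constant ratios when $p\ln m$ is large. We treat the case where it is small. A square root also appears in distinct-value estimation [3]. There it comes from reporting the geometric mean of an upper and a lower estimate, which does not help in ranking portfolios.

**Techniques:** Local search on an auxiliary potential was used for coverage by Filmus and Ward [7]. Our weight function plays the role that Chebyshev polynomials play in approximate inclusion-exclusion [10] and support estimation [19]. We follow [5, 16] in proving indistinguishability by bounding a generating function on a small disc. The hidden-set argument of Section 5 is of a standard kind [17]. The formula of Section 3 for drawing the lottery, its analysis, and the two-level construction behind Theorem 2 are, to our knowledge, new.

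## 3. PORTFOLIOS FROM THINNED HISTORIES

In this section we define the problem and describe the algorithm.

**Defining coverage:** A *population* is a distribution over histories $Q\subseteq[n]$, where $n\ge2$. It may have arbitrary correlations. The coverage of $A\subseteq[n]$ is $f(A)=\Pr[Q\cap A\ne\emptyset]$, and $\mathrm{OPT}=\max_{|T|\le k}f(T)$, which we assume is positive.

**Random Deletion Model:** The algorithm never sees a complete history.

**Definition 1.** *The $p$-thinning $\hat Q$ of a set $Q$ keeps each element independently with probability $p$. A* log *consists of the thinnings $\hat Q_1,\dots,\hat Q_m$ of $m$ independent histories. Given the log, $p$, $k$ and an integer budget $B=\beta k\ge k$, an algorithm outputs a set $A$ with $|A|\le B$. Its* ratio *is $\mathbb E f(A)/\mathrm{OPT}$.*

**Scoring an item:** Fix an extrapolation parameter $\ell\ge1$ and put $c=p\ell$. Let

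$$\varphi_x(N)=\sum_{j=0}^N\binom Nj\frac{(-x)^j}{(3/2)_j},\qquad \psi(N)=\varphi_{c/4}(N)^2,$$

where $(a)_j=a(a+1)\cdots(a+j-1)$. The function $\psi$ behaves like $\sin^2(\sqrt{cN})/(cN)$. For $i\notin S$, the *score* of $i$ is

$$\delta_i(S)=\mathbb E\big[\mathbf 1_{i\in Q}\,\psi(|Q\cap S|)\big].$$

It counts the users who want $i$, discounting those who already want about $1/c$ or more items of $S$.

Lemma 2 gives an explicit function $g$ with $|g|\le e^{\ell/2}$ and $\mathbb E\,g(\mathrm{Bin}(N,p))=\psi(N)$. Hence

$$\hat\delta_i(S)=\frac1{pm}\sum_{t=1}^m\mathbf 1_{i\in\hat Q_t}\,g(|\hat Q_t\cap S|)$$

is an unbiased estimate of the score.

**The Selection Algorithm:** We use the parameters

$$\kappa=\beta c,\quad \theta=\kappa^{1/5},\quad s=\lceil 4B/\sqrt\kappa\,\rceil,\quad b=\theta B/s,\quad \alpha=2\sqrt{(1-\theta)\kappa},\tag{1}$$

and the tolerance $\tau=p^{-1}e^{\ell/2}\sqrt{2\ln(2n^s/\theta)/m}$.

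---

**Algorithm 1** Shortlist and Lottery

**Input:** Log, retention probability $p$, size $k$, budget $B$, parameter $\ell$
**Output:** A portfolio of at most $B$ items

1. Let $S$ be any set of $\min(s,n)$ items.
2. While some $i\in S$ and $j\notin S$ have $\hat\delta_j(S-i)>\hat\delta_i(S-i)+\tau$, replace $i$ by $j$.
3. For $i\in S$, set $d_i=\max\{\hat\delta_i(S-i)+\tau,\ \tau\}$.
4. Set $D=c\sum_{i\in S}d_i$ and $y_i=\max\{0,\ \alpha-D/(kd_i)\}$ for $i\in S$.
5. Set $x_i=1-(1-b)(1-y_i)$ for $i\in S$, and $x_i=y_i=0$ for $i\notin S$.
6. Output a randomized pipage rounding of $x$.

---

For step 6 we use the following known fact [2]. Given $x\in[0,1]^n$ with $\sum x_i\le B$, randomized pipage rounding produces a set $A$ of size at most $B$ without consulting $f$. For every monotone submodular $f$ it satisfies $\mathbb Ef(A)\ge F(x)$, where $F(x)$ is the expected value of $f$ when each item $i$ is included independently with probability $x_i$.

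## 4. ANALYTIC EVALUATION OF THE ALGORITHM

We present the results in two steps. First we give the guarantee of Algorithm 1, and then we show that no algorithm does better.

To see where the square root comes from, consider a simple case. Let $\beta=1$, and suppose that the shortlist has $Lk$ items of score $\mathrm{OPT}/k$, while all other scores are negligible. If $L$ is large, these items pay off by their number. Since $cN\psi(N-1)$ is at most about one, the users who want many of them have mass at least about $Lc\cdot\mathrm{OPT}$, and a random selection hits those users. If $L$ is small, a random selection contains a $1/L$ share of the optimal items, even though we cannot tell which they are. The two gains add, and $Lc+1/L\ge2\sqrt c$. Step 4 makes this argument work for unequal scores.

**Theorem 1.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $\ell\ge1$ and $\kappa=\beta p\ell\le\kappa_0$. On every population for which*

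$$m\ \ge\ e^{\ell}\cdot\frac{k^3\ln n}{p^4\,\mathrm{OPT}^2},$$

*Algorithm 1 has ratio at least $(2-O(\kappa^{1/5}))\sqrt\kappa$. It uses a number of arithmetic operations polynomial in $m$ and $n$.*

The proof uses only the independence of the logged sets. The theorem therefore also holds when $m$ arbitrary fixed histories are thinned and the goal is to cover those same users.

Now consider the converse. We take $L$ clusters of $k$ items, one of which is secretly good. Almost every user wants exactly one item, and it lies in the good cluster. The remaining users, about an $Lc$ fraction, want many items each. They are arranged so that the log has almost the same distribution whichever cluster is good. No algorithm can then do noticeably better than $1/L+Lc$.

**Theorem 2.** *For every $\varepsilon>0$ there are $\kappa_1>0$ and $m_1$ with the following property. Suppose that $m\ge m_1$, $\kappa=\beta p\ln m\le\kappa_1$, $k\ge p^{-3}$ and $n\ge k/p$. Then for every algorithm there is a population with $\mathrm{OPT}\ge1-\varepsilon$ on which its ratio is at most $(2+\varepsilon)\sqrt\kappa$.*

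The proofs are in the appendix. Taking $\ell=\ln m-5\ln(k\ln n)$ in Theorem 1 gives our main conclusion.

**Corollary 1.** *Suppose that $\beta p\ln m\to0$, $k\ge p^{-3}$, $n\ge k/p$ and $m\ge(k\ln n)^{10}$. The best ratio that can be guaranteed over all populations with $\mathrm{OPT}\ge1/2$ lies between $(\sqrt2-o(1))\sqrt{\beta p\ln m}$ and $(2+o(1))\sqrt{\beta p\ln m}$. If also $\ln m/\ln(k\ln n)\to\infty$, it equals*

$$(2+o(1))\sqrt{\beta p\ln m},$$

*and Algorithm 1 attains it.*

Three comparisons help to interpret the result.

**The greedy method:** Let $1/p\ge2$ and $pk$ be integers. Take $k$ niche groups of weight 1, and $pk$ hobby groups of weight 3 with $1/p$ products each. The expected logged gain of a hobby product is always at least $3p(1-p)^{1/p-1}>p$. With unlimited data, greedy thus chooses only hobby products and has ratio at most $3p$.

**Evaluation:** Lemma 4 gives two populations whose logs cannot be told apart, although the same $k$ items cover a $1-o(1)$ fraction of one and an $O(p\ln m)$ fraction of the other.

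**Hitting sets:** Under the size conditions of the corollary, a budget of order $k/(p\ln m)$ is necessary and sufficient to obtain some constant fraction of $\mathrm{OPT}$.

## 5. OTHER OBJECTIVES

The lottery does not depend on the objective being coverage. Let $f$ be any monotone submodular function with $f(\emptyset)=0$. In a *trial*, the algorithm names a set $A$ and observes a fresh thinning $\hat A$ together with $f(\hat A)$. This models a pilot study in which each planned recommendation is delivered with probability $p$.

We run the greedy method on the expected outcome of a trial for $s$ steps, record the marginal gains, and apply steps 4–6 with $c=p$.

**Theorem 3.** *Let $\kappa=\beta p\to0$. With a number of trials and operations polynomial in $n$ and $1/p$, this method has ratio at least $(2-o(1))\sqrt\kappa$ for every monotone submodular $f$. If $k\ge p^{-3}$ and $n\ge k/p$, no algorithm making at most $e^{\sqrt k}$ trials guarantees more than $(2+o(1))\sqrt\kappa$.*

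So the square root comes from diminishing returns alone, whereas the factor $\ln m$ depends on the structure of coverage.

## 6. CONCLUSIONS & FUTURE WORK

We determined how well a portfolio can be chosen from a randomly thinned log, when the retention probability is small and the portfolio and log are large. The optimal strategy builds a long shortlist and randomizes within it. Our results are asymptotic worst-case guarantees, and we have not tested the algorithms on real logs.

Several questions remain. We do not know the exact ratio when $p\ln m$ is a constant, where the computational barrier of $1-1/e$ [6] also becomes relevant. We have not optimized the conditions on $k$ and $m$. Finally, real users reveal different interests at different and unknown rates, and it would be useful to know how much of the square root survives this.

## APPENDIX

## A. PROOFS OF THEOREMS

We state four lemmas, deduce the theorems, and then prove the lemmas.

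For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Write $P=P_+-P_-$ according to the signs of the coefficients, and $|P|=P_++P_-$. Inequalities and maxima of polynomials are taken coefficient by coefficient. Let $\hat P$ be the result of replacing each variable $w$ by $1-p+pw$. This map preserves products and inequalities, and it does not increase $\|\cdot\|$.

**Lemma 1.** *For any positive numbers $d_i$, the vector $y$ of step 4 satisfies $\sum y_i\le\alpha^2k/(4c)$. Further, let $|T|\le k$, and let $v_i\ge0$ satisfy $v_i\le d_i$ on $T\cap S$ and $v_i\le D/(\alpha k)$ on $T\setminus S$. Then*

$$\sum_{i\in T}y_iv_i\ \ge\ \alpha\sum_{i\in T}v_i-D.$$

**Lemma 2.** *If $c=p\ell\le1$, then for all integers $N\ge0$,*

$$\max\{0,1-cN\}\ \le\ \psi(N)\ \le\ e^{c/4}\min\Big\{1,\frac1{c(N+1/2)}\Big\}.$$

*There is a function $g$ with $|g|\le e^{\ell/2}$ and $\mathbb E\,g(\mathrm{Bin}(N,p))=\psi(N)$ for all $N$. The value $g(X)$ can be computed with $\mathrm{poly}(X)$ operations.*

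**Lemma 3.** *Fix $0<\varepsilon\le1/10$. Let $0<q\le\varepsilon/8$, let $r$ be a positive integer, and suppose that $\lambda=\pi^2/(4rq)$ is sufficiently large in terms of $\varepsilon$. Then there is a polynomial*

$$W(w)=\sum_{t\in\mathbb Z}(-1)^ta_tw^{rt^2},\qquad a_0=1,\quad 0\le a_t\le\min\{1,(\varepsilon t)^{-2}\},$$

*of degree at most $\lambda/(\varepsilon q)$, whose modulus is at most $e^{-(1-3\varepsilon)\lambda/2}$ on the disc $|w-(1-q)|\le q$.*

**Lemma 4.** *Let $m$ be sufficiently large and $c=p\ln m$ sufficiently small. There is a polynomial $R$ of degree $O(p^{-1}\ln m)$, with $R(1)=0$ and $\|R\|=O(c)$, such that $K=1-w-R$ satisfies $\|\hat K\|=O(\sqrt c\,m^{-3/2})$.*

Read $w^N$ as a user who wants $N$ random items from a fixed set of $k$. The two populations mentioned under "Evaluation" in Section 4 are then proportional to $w+R_+$ and $1+R_-$.

***Proof of Theorem 1.*** Write $V=\mathrm{OPT}$ and let $T$ be an optimal set. Since $cB=\kappa k$, the parameters (1) satisfy

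$$4k\sqrt\kappa\le cs\le5k\sqrt\kappa,\qquad b\ge\theta\sqrt\kappa/5.\tag{2}$$

By Lemma 1, $\sum x_i\le bs+(1-\theta)B=B$, so the output is within the budget.

*Running time and accuracy.* The estimates $\hat\delta_i(S)$ are the increments of the potential

$$\frac1{pm}\sum_{t=1}^m\ \sum_{0\le j<|\hat Q_t\cap S|}g(j).$$

Its absolute value is at most $se^{\ell/2}/p$, and each swap raises it by more than $\tau$. There are therefore at most $2s\sqrt m$ swaps.

The algorithm can consult at most $n^s$ different estimates. By Hoeffding's inequality, all of them are within $\tau$ of their means with probability at least $1-\theta$. We assume this event, at the cost of a factor $1-\theta$ in the ratio. Then

$$\delta_i(S-i)\le d_i\le\delta_i(S-i)+2\tau\qquad(i\in S).$$

By (2), $s\le5k/p$. Also $\ln(2n^s/\theta)=O(s\ln n)$. The hypothesis on $m$ thus gives $k\tau=O(\sqrt p\,V)=O(\theta V)$, and so

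$$cs\tau=O(\theta\sqrt\kappa\,V).\tag{3}$$

*Bounding $D$.* For a history $Q$, let $N=|Q\cap S|$ and $u=(1-b)^N$. Put $H=\mathbb E[1-u]$, which is the coverage obtained by sampling $S$ at rate $b$. Call $Q$ *light* if $N\le N_0=\theta/c$, and *heavy* otherwise. Since $bN_0\ge\kappa^{-1/10}/5$, we have $(1-b)^{N_0}\le\theta$ for small $\kappa_0$.

We claim that for every $N\ge1$,

$$cN\psi(N-1)\le(1+O(\theta))(1-u).$$

For a light history, the left side is at most $2cN$ by Lemma 2, while concavity in $N$ gives $1-u\ge(1-\theta)N/N_0\ge2cN$. For a heavy history, $N\ge1/\theta$. The left side is then at most $e^{c/4}N/(N-1/2)=1+O(\theta)$, while $1-u\ge1-\theta$. This proves the claim.

Since $\sum_{i\in S}\delta_i(S-i)=\mathbb E[N\psi(N-1)]$, with the term for $N=0$ read as zero, we obtain

$$D\le(1+O(\theta))H+2cs\tau.\tag{4}$$

*Comparison with $T$.* Assign each light history that meets $T$ to one item of $Q\cap T$. Let $v_i=\mathbb E[u\cdot\mathbf 1(Q\text{ is assigned to }i)]$. Heavy histories have $u\le1-u$, so

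$$V\le2H+\sum_{i\in T}v_i.$$

Under independent inclusion with probabilities $x$, every history is hit with probability at least $1-u$. A history assigned to $i$ is hit with probability at least $1-u+uy_i$. Hence

$$F(x)\ge H+\sum_{i\in T}y_iv_i.$$

Lemma 2 gives $\psi\ge0$ everywhere and $\psi\ge1-\theta$ on $[0,N_0]$. Therefore $(1-\theta)v_j\le\delta_j(S')$ whenever $S'\subseteq S$ and $j\notin S'$. For $j\in T\cap S$, this gives $(1-\theta)v_j\le d_j$.

If $j\in T\setminus S$, then $|S|=s$. Let $i\in S$ minimize $d_i$. Since no swap is available, (2) gives

$$(1-\theta)v_j\le\hat\delta_j(S-i)+\tau\le d_i+\tau\le2d_i\le\frac{2D}{cs}\le\frac D{\alpha k}.$$

Lemma 1 thus applies to the numbers $(1-\theta)v_j$. Using (3), (4) and $\alpha=O(\theta)$,

$$F(x)\ \ge\ H+\alpha(1-\theta)(V-2H)-D\ \ge\ (2-O(\theta))\sqrt\kappa\,V-O(\theta)H.$$

Finally, $H\le F(x)$. Moving the last term to the left proves the theorem. □

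***Proof of Theorem 2.*** Fix a small $\varepsilon>0$, and put $\ell=\ln m$ and $c=p\ell$. Limits are taken along any sequence with $m\to\infty$ and $\kappa\to0$. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. It suffices to bound the ratio by $(2+O(\varepsilon))\sqrt\kappa$ on populations with $\mathrm{OPT}=1-o(1)$.

*Notation.* Let $L=\lceil\sqrt{\beta/c}\,\rceil$. Then $L\to\infty$, $L\le1/p$, $\beta/L\le\sqrt\kappa$ and $Lc=(1+o(1))\sqrt\kappa$. Take disjoint clusters $C_1,\dots,C_L$ of $k$ items each.

The monomial $w_1^{n_1}\cdots w_L^{n_L}$ stands for a user who wants a uniformly random $n_i$-subset of $C_i$, independently for each $i$. A polynomial $\mu\ge0$ of degree at most $k$ in each variable then defines a population, after normalization. Its thinning is the population defined by $\hat\mu$.

*Replacing single items by bundles.* Let $h=\lceil\varepsilon/c\rceil$, and call $w_j^h$ a *bundle* of cluster $j$. We have the identity

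$$P(w):=w-1+\frac{1-w^h}h=-(1-w)^2Z(w),\qquad Z(w)=\frac1h\sum_{0\le j<i<h}w^j,$$

where $\|Z\|\le h/2$. Take $R$ and $K$ from Lemma 4 and put $Y=R^2Z$. Then $P+Y=-K(1-w+R)Z$. The thinning of $1-w$ has norm $2p=O(c)$, so

$$\|Y\|=O(c^2h)=O(\varepsilon c),\qquad \|\hat P+\hat Y\|=O(\sqrt c\,m^{-3/2}).\tag{5}$$

*Hiding a bundle among random bundles.* Let $\Gamma=\frac1L\sum_iw_i^h$, which stands for a bundle from a random cluster. A bundle leaves a trace in the log with probability $q=1-(1-p)^h$. Here $q\le hp$ and $q=(\varepsilon+o(1))/\ell$.

Apply Lemma 3 with this $q$ and with

$$r=\Big\lfloor\frac{\pi^2(1-5\varepsilon)}{4hc}\Big\rfloor=\Theta(1/\varepsilon).$$

Then $\ell/(1-5\varepsilon)\le\lambda=O(\ell)$. The polynomial $W$ has degree $J=O_\varepsilon(\ell^2)$, and its modulus is at most $m^{-1/2-\varepsilon}$ on the disc of the lemma. Let $J'=\lceil J/q\rceil=O_\varepsilon(\ell^3)$ and $U(w)=\frac1{J'+1}\sum_{N=0}^{J'}w^N$.

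*The populations.* Define

$$\begin{aligned}
M&=\max_j\ w_j^h\,W_-(\Gamma),\\
\mu_0&=1-\frac1h+\sum_{i=1}^L|Y|(w_i)+\frac Mh+\frac{\Gamma\,U(\Gamma)}h,\\
\mu_j&=\mu_0+P(w_j)+Y(w_j)+\frac{w_j^h\,W(\Gamma)}h\qquad(1\le j\le L).
\end{aligned}$$

The constant term of $W$ is one, and its contribution cancels the term $-w_j^h/h$ of $P(w_j)$. The constant term of $P$ cancels $1-1/h$. The other negative terms are dominated by $|Y|(w_j)$ and $M/h$. Thus

$$\mu_j=w_j+\nu_j\quad\text{with}\quad\nu_j\ge0.$$

All degrees are $O_\varepsilon(\ell^2/p)=O_\varepsilon(c^2p^{-3})$, which is eventually less than $k$. So $\mu_0,\dots,\mu_L$ define populations.

*The mass of $\nu_j$.* The coefficient of $\prod_iw_i^{hn_i}$ in $w_j^h\Gamma^N$ is $Ln_j/(N+1)$ times its coefficient in $\Gamma^{N+1}$. Hence

$$\Big\|\max_jw_j^h\Gamma^N\Big\|=\frac L{N+1}\,\mathbb E\max_jn_j,$$

where $(n_j)$ are the loads when $N+1$ balls are thrown into $L$ bins. The expectation is at most $N+1$, and for bounded $N$ it tends to one.

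Now $r$ is bounded and $a_t\le(\varepsilon t)^{-2}$, so dominated convergence gives

$$\frac{\|M\|}L\ \le\ \sum_{t\text{ odd}}\frac1{rt^2}+o(1)\ =\ \frac{\pi^2}{4r}+o(1)\ \le\ (1+O(\varepsilon))hc.$$

By (5), the terms involving $Y$ contribute $O(\varepsilon Lc)$ to $\|\nu_j\|$. The terms involving $W_+$ and $U$ contribute $O_\varepsilon(1/h)=o(Lc)$. Therefore

$$\|\nu_j\|\le(1+O(\varepsilon))\sqrt\kappa.\tag{6}$$

*The logs are close.* Write $\hat\mu_j-\hat\mu_0=\Delta_1+\Delta_2$, where $\Delta_1=(\hat P+\hat Y)(w_j)$. We can write $\hat\Gamma=1-q+q\gamma$, where $\gamma\ge0$ and $\|\gamma\|=1$. Let $\omega$ be the thinning of $w_j^h$. Then

$$\Delta_2=\frac\omega h\sum_{X=0}^Je_X\gamma^X,$$

where $e_X$ is the coefficient of $z^X$ in $W(1-q+qz)$. Cauchy's estimate gives $|e_X|\le m^{-1/2-\varepsilon}$.

Each $X\le J$ is a mode of $\mathrm{Bin}(\lceil X/q\rceil,q)$, since $q<1/2$. The coefficient of $z^X$ in $U(1-q+qz)$ is therefore at least $(J'+1)^{-2}$. Since $\Gamma\ge w_j^h/L$,

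$$\hat\mu_0\ \ge\ \frac\omega{hL(J'+1)^2}\sum_{X=0}^J\gamma^X.$$

It follows that $|\Delta_2|\le L(J'+1)^2m^{-1/2-\varepsilon}\hat\mu_0$. Also $\|\Delta_2\|\le(J+1)m^{-1/2-\varepsilon}/h$.

Regard these polynomials as vectors of coefficients, with the operations below taken coordinatewise. As $L/h\le Lc/\varepsilon$, the last two bounds give

$$\sum\frac{\Delta_2^2}{\hat\mu_0}\ \le\ \frac Lh\,O_\varepsilon(\ell^8)\,m^{-1-2\varepsilon}\ =\ o(\sqrt\kappa/m).$$

For nonnegative $a$ and $a+\Delta$, we have $(\sqrt{a+\Delta}-\sqrt a)^2\le\min\{|\Delta|,\Delta^2/a\}$. Splitting the coordinates according to whether $|\Delta_1|\ge|\Delta_2|$, and using (5),

$$\sum\Big(\sqrt{\hat\mu_j}-\sqrt{\hat\mu_0}\Big)^2\ \le\ 2\|\Delta_1\|+4\sum\frac{\Delta_2^2}{\hat\mu_0}\ =\ o(\sqrt\kappa/m).$$

Both measures have mass at least $1/2$, so normalizing them increases this sum by at most a constant factor. Squared Hellinger distance is subadditive over products. The Hellinger distance $\eta$ between the full logs under $\mu_j$ and $\mu_0$ therefore satisfies $\eta^2=o(\sqrt\kappa)$.

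*Conclusion.* Let $A$ be the algorithm's output and $\xi_j=|A\cap C_j|/k\in[0,1]$. Since $\sum_j\xi_j\le\beta$, some $j$ has $\mathbb E_{\mu_0}\xi_j\le\beta/L\le\sqrt\kappa$. The triangle inequality in $L^2$ gives

$$\sqrt{\mathbb E_{\mu_j}\xi_j}\le\sqrt{\mathbb E_{\mu_0}\xi_j}+\eta,$$

so $\mathbb E_{\mu_j}\xi_j\le(1+o(1))\sqrt\kappa$. In the population $\mu_j$,

$$f(A)\le\frac{\xi_j+\|\nu_j\|}{1+\|\nu_j\|},\qquad \mathrm{OPT}\ge f(C_j)\ge\frac1{1+\|\nu_j\|}=1-o(1).$$

By (6), the ratio is at most $(2+O(\varepsilon))\sqrt\kappa$. □

***Proof of Theorem 3.*** We may assume $B<n$. Use (1) with $c=p$, so that (2) holds and $b\ge p$. Write $V=\mathrm{OPT}$.

Repeated trials on single items determine $V_1=\max_if(\{i\})$ with probability at least $1-\theta$. We have $V_1\le V$ and $f\le nV_1$. Put $\tau=\theta V_1/k$, so that (3) holds. For $i\notin S$, redefine

$$\delta_i(S)=\mathbb E[f(\hat S+i)-f(\hat S)].$$

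This is $1/p$ times the difference between the mean outcomes of trials on $S+i$ and on $S$. With polynomially many fresh trials for each estimate, all estimates $\hat\delta$ used below are accurate to within $\tau$, with probability at least $1-\theta$.

Build $S$ by adding an item of largest estimate, $\min(s,n)$ times. Let $S_i$ be the set chosen before $i$, and put $d_i=\max\{\hat\delta_i(S_i)+\tau,\tau\}$. Telescoping gives

$$H:=\mathbb Ef(\hat S)=p\sum_{i\in S}\delta_i(S_i)\ \ge\ D-2ps\tau.$$

The function $G(A)=\mathbb E[f(A\cup\hat S)-f(\hat S)]$ is monotone and submodular. Order an optimal set $T$, and let $v_j$ be the successive increments of $G$ along this order. Then $\sum v_j\ge V-H$. Monotonicity, submodularity and $b\ge p$ give $F(x)\ge H+\sum_{j\in T}y_jv_j$.

Submodularity also gives $v_j\le\delta_j(S_i)$ whenever $j\notin S_i$. So $v_j\le d_j$ for $j\in T\cap S$. For $j\in T\setminus S$, the greedy rule gives $v_j\le\min_id_i\le D/(ps)\le D/(\alpha k)$. Lemma 1 and (3) now yield

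$$F(x)\ge\alpha(V-H)-O(\theta\sqrt\kappa\,V).$$

Since $H\le F(x)$, the first claim follows.

For the second claim, let $L=\lceil\sqrt{\beta/p}\,\rceil$. Use a ground set of $Lk$ items, and let any further items have no effect on $f$. Choose a uniformly random $k$-subset $T$ of the ground set, and put

$$f(A)=|A\cap T|+\min\{|A\setminus T|,\ (1+\theta)pLk\}.$$

This function is monotone and submodular, and $\mathrm{OPT}\ge k$. A trial returns the value $|\hat A|$ unless $|\hat A|>(1+\theta)pLk$. By the Chernoff bound and $k\ge p^{-3}$, this exception has probability at most $\exp(-\theta^2pLk/3)\le\exp(-k^{0.7}/3)$.

Except with probability $o(\sqrt\kappa)$, an algorithm making $e^{\sqrt k}$ trials thus behaves as it would on the function $|A|$, which does not depend on $T$. Its ratio, averaged over $T$, is at most

$$\beta/L+(1+\theta)pL+o(\sqrt\kappa)=(2+o(1))\sqrt\kappa.\qquad\square$$

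***Proof of Lemma 1.*** Let $I=\{i:y_i>0\}$. By the Cauchy–Schwarz inequality, $D\sum_{i\in I}1/d_i\ge c|I|^2$. Hence

$$\sum y_i\le\alpha|I|-c|I|^2/k\le\alpha^2k/(4c).$$

Each $i\in T$ satisfies $y_iv_i\ge\alpha v_i-D/k$. For $i\in S$ this follows from $v_i\le d_i$, and for $i\notin S$ the right side is not positive. Summing over $T$ proves the lemma. □

***Proof of Lemma 2.*** In terms of Laguerre polynomials, $\varphi_x(N)=L_N^{(1/2)}(x)/L_N^{(1/2)}(0)$. We use two classical facts [14, Chapter 18]:

- $|\varphi_x(N)|\le e^{x/2}$ for $x\ge0$. This is formula 18.14.8 there.
- The function $z(t)=te^{-t^2/2}\varphi_{t^2}(N)$ is a multiple of the Hermite function of order $2N+1$. It therefore satisfies $z''+(4N+3-t^2)z=0$.

The first fact gives $\psi\le e^{c/4}$. By the second, the quantity $z'^2+(4N+3-t^2)z^2$ has derivative $-2tz^2$, which is not positive for $t\ge0$. The quantity equals one at $t=0$. At $t^2=c/4$ we get

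$$c\,(N+3/4-c/16)\,\psi(N)\le e^{c/4},$$

which completes the upper bound.

If $cN\le1$, the terms defining $\varphi_{c/4}(N)$ alternate in sign and decrease in size. So $\varphi_{c/4}(N)\ge1-cN/6$, and $\psi(N)\ge1-cN$. If $cN>1$, the lower bound holds because $\psi$ is a square.

To define $g(X)$, distribute $X$ objects independently over two lists. Each object goes to both lists with probability $p/4$, to neither with probability $p/4$, and to each single list with probability $1/2-p/4$. Let $X_1,X_2$ be the sizes of the lists, and set

$$g(X)=\mathbb E\big[\varphi_{\ell/2}(X_1)\,\varphi_{\ell/2}(X_2)\big].$$

This is a sum of $O(X^3+1)$ terms, and $|g|\le e^{\ell/2}$ by the first fact. If $X\sim\mathrm{Bin}(N,p)$, then $X_1$ and $X_2$ are independent $\mathrm{Bin}(N,p/2)$ variables. Since $\mathbb E\binom{X_1}j=(p/2)^j\binom Nj$, each factor has mean $\varphi_{p\ell/4}(N)$. The product therefore has mean $\psi(N)$. □

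***Proof of Lemma 3.*** Consider first the infinite series with

$$a_t=\Big(\frac{\sin\varepsilon t}{\varepsilon t}\Big)^2e^{-\varepsilon qrt^2}.$$

For $w$ in the disc, put $v=\varepsilon q-\ln w$. We have $|-\ln w-(1-w)|\le4q^2\le\varepsilon q/2$, and so

$$|v-(1+\varepsilon)q|\le(1+\varepsilon/2)q.$$

It follows that $|v|\ge\varepsilon q/2$ and $\operatorname{Re}(1/v)\ge1/(2(1+\varepsilon)q)$.

Let $\xi$ be $\pi$ plus the sum of two independent uniform variables on $[-\varepsilon,\varepsilon]$. Then $\mathbb Ee^{\mathrm i\xi t}=(-1)^t\big(\tfrac{\sin\varepsilon t}{\varepsilon t}\big)^2$. By Poisson summation, the series equals

$$\mathbb E\sum_{t\in\mathbb Z}e^{-rvt^2+\mathrm i\xi t}=\sqrt{\frac\pi{rv}}\ \mathbb E\sum_{j\in\mathbb Z}\exp\Big(-\frac{(\xi-2\pi j)^2}{4rv}\Big).$$

The prefactor has modulus $O(\sqrt{\lambda/\varepsilon})$. The $j$th term has modulus at most

$$\exp\Big(-\frac{\lambda(\xi-2\pi j)^2}{2\pi^2(1+\varepsilon)}\Big).$$

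Now $|\xi-2\pi j|\ge\pi-2\varepsilon$, these bounds decay at least geometrically in $|j|$, and $(1-2\varepsilon/\pi)^2/(1+\varepsilon)\ge1-2.5\varepsilon$. The series thus has modulus $O(\sqrt{\lambda/\varepsilon})\,e^{-(1-2.5\varepsilon)\lambda/2}$.

To obtain a polynomial, set $a_t=0$ whenever $rt^2>\lambda/(\varepsilon q)$. Since $|w|\le1$, this changes the value by $O(e^{-\lambda}/\varepsilon)$. For large $\lambda$, the two bounds add up to at most $e^{-(1-3\varepsilon)\lambda/2}$. □

***Proof of Lemma 4.*** Apply Lemma 3 with $\varepsilon=1/10$, $q=p$ and $r=\lfloor1/(2c)\rfloor$. Then $(\pi^2/2)\ln m\le\lambda=O(\ln m)$. So $W$ has degree $O(p^{-1}\ln m)$ and modulus at most $m^{-3/2}$ on the disc. Define

$$K(w)=\int_w^1W(z)\,dz=1-w-R(w),\qquad R(w)=-\sum_{t\ne0}(-1)^ta_t\,\frac{1-w^{rt^2+1}}{rt^2+1}.$$

Then $R(1)=0$ and $\|R\|=O(1/r)=O(c)$.

The disc is convex, contains the point 1, and has diameter $2p$. Hence $K$ has modulus at most $2pm^{-3/2}$ on it, and $\hat K$ satisfies the same bound on the unit circle. By Parseval's identity and the Cauchy–Schwarz inequality,

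$$\|\hat K\|\le\sqrt{\deg K+1}\cdot2pm^{-3/2}=O(\sqrt c\,m^{-3/2}).\qquad\square$$
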